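\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\LFD}{\mathsf{LFD}}
\newcommand{\E}{\mathsf E}
\newcommand{\A}{\mathsf A}
\newcommand{\Bx}{\mathbb D}
\newcommand{\M}{\mathcal M}
\newcommand{\SAT}{\operatorname{SAT}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Til}{\mathsf{Til}}
\newcommand{\Left}{\mathsf{Left}}
\newcommand{\Right}{\mathsf{Right}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}

\title{\textbf{Constraining Modal Dependence Logic:\\ A Dichotomy for Typed Universal Conditions}}
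\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Benthem, Shi and Ouyang reduce first-order satisfiability to three extensions of the decidable dependence logic $\LFD$, with conditional dependence, independence and identity. We ask how far such results reach. Take any typed universal first-order constraint on the admissible values of finitely many variables, and let input formulas use further variables and predicates. We prove a dichotomy. Either the constraint has exactly the same $\LFD$ consequences as one $\LFD$ formula, computable from it, or satisfiability under the constraint is as hard as for first-order logic, already with four further variables. For constraints that mention only complete assignments and their relational atoms, one can decide which case holds, and in the second case finite satisfiability is undecidable too. In particular, each of the three extensions is undecidable with a single occurrence of its new atom.
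\end{abstract}

\section{Constraints, dependence semantics, and the results}

{\bf The basic system.} We recall the logic $\LFD$ of Baltag and van Benthem \cite{BV21}. A dependence model $\M=(\mathfrak M,A)$ consists of a relational structure and a nonempty team $A$ of assignments on a finite set of variables. Write $s=_Xt$ if $s$ and $t$ agree on $X$, and $A(z)$ for the set of values taken by $z$. Formulas are built from relational atoms and atoms $D_Xy$ by Boolean connectives and modalities $\E_X$, where
\begin{align*}
s\models D_Xy&\iff t(y)=s(y)\text{ for all }t\in A\text{ with }t=_Xs,\\
s\models\E_X\psi&\iff t\models\psi\text{ for some }t\in A\text{ with }t=_Xs.
\end{align*}
Put $\Bx_X:=\neg\E_X\neg$ and $\A:=\Bx_\varnothing$. Juxtaposition in subscripts denotes union. Satisfiability for $\LFD$ is decidable \cite{BV21}.

Two elementary facts will be used throughout. First, the truth of $D_Xy$ or $\E_X\psi$ at $s$ depends only on $s|_X$. Second, formulas with variables in $V$ keep their truth values when other variables are added or removed, provided that the projection of the team to $V$ stays the same.

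\smallskip
{\bf Three extensions.} The systems compared by van Benthem, Shi and Ouyang \cite{BSO26} add, respectively, identity atoms $x=y$ and the following two kinds of atom:
\begin{align*}
s\models D^\alpha_Xy&\iff t(y)=s(y)\text{ for all }t\in A\text{ with }t=_Xs\text{ and }t\models\alpha,\\
s\models I_Xy&\iff\{t(y):t\in A,\ t=_Xs\}=A(y).
\end{align*}
All three are undecidable. Each proof uses the new atoms to impose a global condition on the team, so we take such conditions as our subject.

\smallskip
{\bf Constraints.} Fix a finite nonempty set $V$ of variables. We use its members as sorts.

\begin{definition}
A \emph{constraint} on $V$ is a sentence $\sigma=\forall\xi_1\dots\forall\xi_m\,\psi$, where each $\xi_i$ has a sort in $V$ and $\psi$ is a Boolean combination of
\begin{itemize}
\item equalities between variables of the same sort, and
\item atoms $[\theta]_Z(\bar\xi)$, where $\theta$ is an $\LFD$ formula with variables in $V$, $Z\subseteq V$, and $\bar\xi$ lists one variable of each sort in $Z$.
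\end{itemize}
In a dependence model whose variables include $V$, sort $z$ ranges over $A(z)$, and $[\theta]_Z(\bar d)$ says that some admissible assignment satisfying $\theta$ has the values $\bar d$ on $Z$. The constraint is \emph{simple} if, in each such atom, $Z=V$ and $\theta$ is a Boolean combination of relational atoms.
\end{definition}

A \emph{$\sigma$-model} is a dependence model in which $\sigma$ holds. We write $\SAT(\sigma)$ for the set of $\LFD$ formulas, in arbitrary variables and predicates, that are true at some assignment of a $\sigma$-model.

\begin{example}
For $y\notin X$ and $\LFD$ formulas $\theta,\alpha$, the formulas $\A(\theta\to D_X^\alpha y)$ and $\A(\theta\to I_Xy)$ express the constraints
\[
\forall\bar\xi\eta\eta'\bigl([\theta]_{Xy}(\bar\xi,\eta)\land[\alpha]_{Xy}(\bar\xi,\eta')\to\eta=\eta'\bigr),
\qquad
\forall\bar\xi\eta\bigl([\theta]_X(\bar\xi)\to[\top]_{Xy}(\bar\xi,\eta)\bigr).
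\]
Other constraints include conditional independence, bounds on the number of values of a variable, and the join dependencies and typed equality-generating dependencies of database theory. Constraints are closed under conjunction.
\end{example}

{\bf Main results.} No constraint adds anything to $\LFD$, beyond what one of its own formulas adds, without destroying decidability.

\begin{theorem}\label{main}
From each constraint $\sigma$ on $V$ one can compute an $\LFD$ formula $\sigma^*$ with variables in $V$ such that exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item Every $\sigma$-model satisfies $\sigma^*$. In this case $\varphi\in\SAT(\sigma)$ iff $\varphi\land\sigma^*$ is satisfiable, for every $\LFD$ formula $\varphi$. Hence $\SAT(\sigma)$ is decidable.
\item Some $\sigma$-model refutes $\sigma^*$. In this case $\SAT(\sigma)$ is $\Pi^0_1$-complete, even for formulas with only four variables outside $V$.
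\end{enumerate}
For simple $\sigma$ it is decidable which case holds, and in case (b) satisfiability in finite $\sigma$-models is also undecidable, with the same variables.
\end{theorem}

We call $\sigma$ \emph{tame} in case (a) and \emph{wild} in case (b). Since first-order satisfiability is $\Pi^0_1$-complete, each wild constraint gives a logic that is mutually SAT reducible with the systems of \cite{BSO26}. For those systems themselves, the number of occurrences of new atoms drops to its minimum.

\begin{corollary}\label{single}
Let $y\notin X$, and let $\kappa$ be one of the fixed formulas
\[
\A(Py\to D^{Py}_Xy),\qquad \A\,I_Xy\ \ (X\neq\varnothing),\qquad \A(Py\to x=y).
\]
Satisfiability of $\kappa\land\varphi$, for $\varphi$ in $\LFD$, is $\Pi^0_1$-complete, and finite satisfiability is undecidable. In total, $|X|+5$ variables suffice in the first two cases and six in the third.
\end{corollary}

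{\bf Earlier work.} The undecidability proof for independence in \cite{BV21} forces a product on three variables. Gr\"adel and P\"utzst\"uck \cite[Theorem~10]{GP21} treat identity with four variables and six equalities. The tiling reduction in \cite[Appendix~A]{BSO26} has five variables, sixteen conditional atoms and only unary predicates. Each of these proofs is designed for one extension. Our reduction works for every wild constraint, but it does not improve these variable counts, and it uses predicates of arity four.

The analogous classification problem for basic modal logic concerns universal frame conditions. The Horn case is treated in \cite{HS08,MO12}. For general universal conditions, Michaliszyn \cite{Mic26} has shown that no algorithm separates the decidable logics from the undecidable ones. Theorem~\ref{main} gives such an algorithm for simple constraints in $\LFD$.

Three of our tools are borrowed. The unravelling in Section~2 is a version of the one in \cite{BV21}. Alternating variables by parity follows \cite[Appendix~A]{BSO26}. Reading a grid off the product of two sequences goes back to \cite{KMW62}. The main new step, in Section~3, extracts material for a grid from an arbitrary wild constraint. Section~4 carries out the reduction, and Section~5 gives applications.

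\section{Reducing a constraint to an $\LFD$ formula}

Fix a constraint $\sigma$ on $V$ with $m$ quantifiers. The formula $\sigma^*$ will forbid those tree-shaped configurations that violate $\sigma$ when their values are made as distinct as possible.

\subsection{Diagrams and their realizations}

For $X\subseteq V$ put $\cl_X:=\bigwedge_{y\in V\setminus X}\neg D_Xy$.

\begin{definition}
A \emph{diagram} is a finite nonempty tree with an $\LFD$ formula $\theta_n$ in the variables $V$ at each node $n$, and a subset of $V$ on each edge. A \emph{realization} in a dependence model chooses admissible assignments $h_n\models\theta_n$ such that, for each edge $nn'$ with label $X$,
\[
h_n=_Xh_{n'}\qquad\text{and}\qquad h_n\models\cl_X.
\]
A \emph{$\sigma$-realization} is a realization in a $\sigma$-model.
\end{definition}

The condition on $\cl_X$ can be checked at either end of the edge. Different nodes may receive the same assignment.

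Identify the pairs $(n,z)$ and $(n',z)$ whenever $z$ lies in the label of an edge $nn'$. The resulting equivalence classes $[n,z]$ are the \emph{points} of the diagram. The point $[n,z]$ has sort $z$, and we say that $n$ \emph{contains} it. The nodes containing a given point form a subtree. A realization $h$ sends $[n,z]$ to the value $h_n(z)$. We call $h$ \emph{injective} if this map is injective on each sort.

Realizability is expressible in $\LFD$. Choose a root of $\Delta$, let $Y$ be a set of variables outside $V$, and define recursively
\[
\delta^Y_n:=\theta_n\land\bigwedge_{n'\text{ child of }n}\bigl(\cl_{X(nn')}\land\E_{X(nn')\cup Y}\,\delta^Y_{n'}\bigr),
\]
where $X(nn')$ is the edge label. Write $\delta^Y(\Delta)$ for the formula at the root, omitting $Y$ when it is empty. By induction, $s\models\delta^Y(\Delta)$ iff some realization puts $s$ at the root and has $h_n=_Ys$ for all $n$.

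\subsection{The formula constructed from a constraint}

A \emph{colour} is a conjunction that chooses either $\E_Z\theta$ or its negation for each atom $[\theta]_Z$ of $\sigma$. A diagram is \emph{coloured} if its node labels are colours. Its \emph{free structure} $F(\Delta)$ has the points as elements. In it, $[\theta]_Z(\bar u)$ holds iff some node contains all of $\bar u$ and has a colour that chooses $\E_Z\theta$. Call a coloured diagram \emph{bad} if $F(\Delta)\not\models\sigma$, and put
\[
\sigma^*:=\bigwedge\bigl\{\A\neg\delta(\Delta):\Delta\text{ is bad and has at most }2^{m+1}\text{ nodes}\bigr\}.
\]
We take one rooted representative of each isomorphism type, so the conjunction is finite and computable. It holds in a model exactly when none of the listed diagrams has a realization there.

\subsection{Unravelling}

Let $\M$ have variable set $W\supseteq V$, and let $s\in A$. Call $Y\subseteq W$ \emph{closed} at $t$ if $t\models D_Yz$ only for $z\in Y$. Consider the tree $\mathcal T$ of sequences
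\[
n=(s_0,Y_1,s_1,\dots,Y_r,s_r),\qquad s_0=s,\quad s_i\in A,\quad s_{i-1}=_{Y_i}s_i,\quad Y_i\text{ closed at }s_i.
\]
The edge from $n$ to its parent has label $Y_r$. Write $\bar n:=s_r$. Points of $\mathcal T$ are defined as for diagrams, using all of $W$.

The \emph{unravelling} $\mathcal U$ has these points as objects and the maps $\hat n:z\mapsto[n,z]$ as assignments. Predicates are pulled back along $[n,z]\mapsto\bar n(z)$. Thus $\hat n$ and $\hat n'$ agree at $z$ iff every label on the path from $n$ to $n'$ contains $z$. We also have:
\begin{equation}\label{path}
\parbox{0.85\textwidth}{If all labels on a path from $n$ include $Z$, and $\bar n\models D_Zz$, then all these labels contain $z$.}
\end{equation}
Indeed, the assignments along the path agree on $Z$, so they all satisfy $D_Zz$. Hence they satisfy $D_Yz$ for each label $Y$ on the path, and each label is closed at the ends of its edge.

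\begin{lemma}[Truth lemma]\label{truth}
For every $\LFD$ formula $\psi$ with variables in $W$, we have $\mathcal U,\hat n\models\psi$ iff $\M,\bar n\models\psi$.
\end{lemma}

\begin{proof}
We use induction. Relational atoms and Boolean connectives are immediate. Given $Z$, let $Y:=\{z:\bar n\models D_Zz\}$. This set includes $Z$ and is closed at $\bar n$. So $n$ has a child $(n,Y,t)$ for every $t\in A$ with $t=_Z\bar n$.

(i) For $\E_Z\psi$, these children supply witnesses in $\mathcal U$. Conversely, $\hat n=_Z\hat n'$ implies $\bar n=_Z\bar n'$.

(ii) If $\bar n\models D_Zz$, then $\hat n\models D_Zz$ by \eqref{path}. Otherwise $z\notin Y$, and the child $(n,Y,\bar n)$ gives an assignment that agrees with $\hat n$ on $Z$ but not on $z$.
\end{proof}

\begin{proposition}\label{unravel}
If $\M$ satisfies $\sigma^*$, then $\mathcal U$ is a $\sigma$-model.
\end{proposition}

\begin{proof}
Suppose that a set $S$ of at most $m$ points witnesses the failure of $\sigma$ in $\mathcal U$. For each subset of $S$ that is contained in some node, including the empty subset, mark one such node. Take the least subtree containing the marked nodes, and suppress its unmarked nodes of degree two. Since every leaf is marked, at most $2^{m+1}$ nodes remain.

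Give each remaining node $n$ the colour true at $\bar n$. Label each edge by the set of variables in $V$ that lie in all labels of the path it replaces. This gives a coloured diagram $\Delta$, and $n\mapsto\bar n$ realizes it in $\M$: the formulas $\cl_X$ hold by \eqref{path}.

For remaining nodes $n,n'$ and $z\in V$, the pairs $(n,z)$ and $(n',z)$ are identified in $\Delta$ iff they are identified in $\mathcal T$. So $S$ is also a set of points of $\Delta$. By the marking, a subset of $S$ lies in a node of $\Delta$ iff it lies in a node of $\mathcal T$. Now $[\theta]_Z(\bar u)$ holds in $\mathcal U$ iff some node contains $\bar u$ and $\E_Z\theta$ holds at one, equivalently all, of the nodes containing $\bar u$. By Lemma~\ref{truth}, $\mathcal U$ and $F(\Delta)$ therefore induce the same structure on $S$. Hence $\Delta$ is bad, contradicting $\sigma^*$.
\end{proof}

This proves case (a) of Theorem~\ref{main}. If $\varphi\land\sigma^*$ has a model, its unravelling is a $\sigma$-model of $\varphi$. Conversely, for tame $\sigma$, every $\sigma$-model of $\varphi$ satisfies $\varphi\land\sigma^*$.

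\subsection{Testing simple constraints}

Call a diagram \emph{plain} if each node label is equivalent to a conjunction of formulas $\beta$ and $\A\beta$, with each $\beta$ a Boolean combination of relational atoms. For simple $\sigma$, coloured diagrams are plain, because $\E_V\beta$ is equivalent to $\beta$.

\begin{lemma}[Finite realizations]\label{finite}
Let $\sigma$ be simple, and let $\Delta$ be plain with $N$ nodes. If $\Delta$ has a $\sigma$-realization, it has one in a model with at most $N|V|(|V|+1)$ objects. Injectivity can be preserved.
\end{lemma}

\begin{proof}
Project the model to $V$. Let $B$ consist of the assignments $h_n$, together with one witness for each conjunct $\neg D_Xy$ required at an edge. Then $|B|\le N(|V|+1)$. Keep the objects used by $B$, and the admissible $t$ with $t(z)\in B(z)$ for all $z\in V$. Since $\sigma$ is simple, the many-sorted structure in which it is evaluated is replaced by an induced substructure. So $\sigma$ still holds. The node labels and the formulas $\cl_X$ also remain true where required.
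\end{proof}

A constraint is wild iff one of the finitely many diagrams listed in $\sigma^*$ has a $\sigma$-realization. For simple constraints, Lemma~\ref{finite} makes this a finite search.

\section{Locating the failure in a wild constraint}

\subsection{The basic idea}

If $\sigma$ is wild, it forces some coincidence in a tree-shaped configuration: two values must be equal, or must occur in one assignment. The difficulty is that $\sigma$ may offer a choice among many coincidences, with different models choosing differently.

We remove this choice. Fresh unary predicates can prohibit any one coincidence, and we prohibit as many as we consistently can. Any coincidence left over is then forced in every realization. We show that we can arrange it to be either an equality or a complete bipartite connection between two large families of values.

\subsection{Critical pairs}

A value $d$ of $x$ and a value $e$ of $y$ \emph{meet} if some admissible $t$ has $t(x)=d$ and $t(y)=e$. When $x$ and $y$ are the same variable, this means $d=e$. Two points of a diagram are \emph{separated} if no node contains both. In particular, distinct points of the same sort are separated. A realization \emph{keeps two points apart} if their images do not meet.

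\begin{lemma}\label{embed}
No $\sigma$-realization of a bad diagram keeps all separated pairs apart.
\end{lemma}

\begin{proof}
Suppose that $h$ does. Then $h$ is injective. If $[\theta]_Z(\bar u)$ holds in $F(\Delta)$, then $\E_Z\theta$ holds at $h_n$ for a node $n$ containing $\bar u$. So $[\theta]_Z(h\bar u)$ holds in the model.

Conversely, suppose that $[\theta]_Z(h\bar u)$ holds. The images of the points in $\bar u$ meet pairwise, so no two of these points are separated. Finitely many pairwise intersecting subtrees of a tree have a common node. Hence some node $n$ contains all of $\bar u$; for $Z=\varnothing$, take any node. Then $h_n\models\E_Z\theta$, so the colour of $n$ chooses this formula, and $[\theta]_Z(\bar u)$ holds in $F(\Delta)$.

Thus $h$ embeds $F(\Delta)$ in a structure satisfying the universal sentence $\sigma$. This contradicts badness.
\end{proof}

Call $(\Delta,u,v)$ \emph{critical} if $u,v$ are separated points of $\Delta$, the diagram has a $\sigma$-realization, and the images of $u$ and $v$ meet in every $\sigma$-realization.

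\begin{lemma}[Isolating a pair]\label{isolate}
Let $\mathcal R$ be a set of separated pairs in $\Delta$. Suppose that $\Delta$ has a $\sigma$-realization, but none that keeps all pairs in $\mathcal R$ apart. Then adding conjuncts to the node labels gives a diagram $\Delta'$ such that $(\Delta',u,v)$ is critical for some $(u,v)\in\mathcal R$. If $\Delta$ is plain, so is $\Delta'$.
\end{lemma}

\begin{proof}
Choose a $\sigma$-realization $h$ for which the set $\mathcal R_0\subseteq\mathcal R$ of pairs kept apart is maximal, and choose $(u,v)\in\mathcal R\setminus\mathcal R_0$. For each $(e,e')\in\mathcal R_0$, with sorts $z,z'$, take fresh unary predicates $P,P'$. Add $P(z)$ at a node containing $e$, add $P'(z')$ at a node containing $e'$, and add
\[
\A\neg\bigl(P(z)\land P'(z')\bigr)
\]
at any node. Call the result $\Delta'$.

Interpreting each $P,P'$ as $\{h(e)\},\{h(e')\}$ makes $h$ a $\sigma$-realization of $\Delta'$. Every realization of $\Delta'$ realizes $\Delta$ and keeps all pairs in $\mathcal R_0$ apart. By maximality, no $\sigma$-realization of $\Delta'$ also keeps $u,v$ apart.
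\end{proof}

\subsection{Cutting and copying a diagram}\label{cut}

Let $(\Delta,u,v)$ be critical. Write $x$ for the sort of $u$ and $y$ for the sort of $v$. The subtrees of $u$ and $v$ are disjoint. Delete the first edge of the shortest path from the former to the latter, and let $X$ be its label. This leaves diagrams $L$ and $R$, rooted at the ends of the deleted edge. All nodes containing $u$ lie in $L$, and all nodes containing $v$ lie in $R$. The root of $L$ contains $u$, so $x\notin X$. If the root of $R$ contains $v$, then also $y\notin X$.

Since realizations can be glued along the deleted edge, we obtain:
\begin{equation}\label{glue}
\parbox{0.85\textwidth}{If realizations of $L$ and $R$ in one $\sigma$-model have root assignments that agree on $X$ and satisfy $\cl_X$, then their images of $u$ and $v$ meet.}
\end{equation}

For a set $G$ containing $0$, form $\Delta^G$ from copies $L_k,R_k$ $(k\in G)$ by joining the root of $L_0$ to every other root with an edge labelled $X$. For infinite $G$, realizations and points are defined as before. The copy $u_k$ of $u$ is contained only in nodes of $L_k$, and the copy $v_k$ of $v$ only in nodes of $R_k$. The diagram $\Delta^G$ has a $\sigma$-realization, since all copies of a node can be given the same assignment.

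\begin{proposition}[Two cases]\label{cases}
Every wild constraint has a critical triple $(\Delta,u,v)$ with one of these properties:
\begin{enumerate}[label=(\Roman*)]
\item the points $u$ and $v$ have the same sort;
\item $\Delta^G$ has an injective $\sigma$-realization for every finite $G$ and for $G=\Z$.
\end{enumerate}
If $\sigma$ is simple, $\Delta$ can be chosen plain.
\end{proposition}

\begin{proof}
Some bad diagram has a $\sigma$-realization. Lemmas~\ref{embed} and~\ref{isolate} turn it into a critical triple $(\Delta,u,v)$.

Suppose that some finite $\Delta^G$ has no injective $\sigma$-realization. Apply Lemma~\ref{isolate} to $\Delta^G$, with $\mathcal R$ the set of pairs of distinct points of the same sort. The resulting triple satisfies (I).

Otherwise (II) holds for finite $G$. With a predicate for the team, both $\sigma$ and all $\LFD$ formulas are first-order expressible. With constants for the points, so is each requirement on an injective realization. Compactness then gives the case $G=\Z$.

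For simple $\sigma$, the initial diagram is plain, and all these operations preserve plainness.
\end{proof}

\section{Reducing tiling to a wild constraint}

\subsection{The main result}

A tile system is a finite nonempty set $Q$ with relations $R_H,R_V\subseteq Q^2$, listing the permitted horizontal and vertical neighbours. We use three standard facts; see \cite[Section~3.1 and Appendix~A]{BGG97}. A system tiles $\N^2$ iff it tiles $\Z^2$. The set of systems that tile $\Z^2$ is $\Pi^0_1$-complete \cite{Ber66}. No decidable set contains all systems with a doubly periodic tiling and excludes all systems with no tiling \cite{GK72}.

\begin{theorem}\label{tiling}
Let $\sigma$ be wild. There is a computable map $Q\mapsto\Phi_Q$ into $\LFD$ formulas with four variables outside $V$ such that:
\begin{enumerate}[label=(\roman*)]
\item if $\Phi_Q\in\SAT(\sigma)$, then $Q$ tiles $\N^2$;
\item if $Q$ tiles $\Z^2$, then $\Phi_Q\in\SAT(\sigma)$;
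\item if $\sigma$ is simple and $Q$ has a doubly periodic tiling, then $\Phi_Q$ has a finite $\sigma$-model.
\end{enumerate}
\end{theorem}

Fix a triple from Proposition~\ref{cases}, with $L,R,X,x,y$ as in Section~\ref{cut}. The two cases share the part of $\Phi_Q$ that describes tiles. They differ in how they force a grid.

\subsection{The common tiling formula}

The new variables are $a_0,a_1,b_0,b_1$. Subscripts of $a,b,H,K$ are read modulo two. Using fresh predicates, abbreviate
\[
H_i:=H_i(a_0,a_1),\qquad K_j:=K_j(b_0,b_1),\qquad T_q:=T_q(a_0,a_1,b_0,b_1)\quad(q\in Q).
\]
Let $\Til_Q$ be the result of prefixing $\A$ to the conjunction, over $i,j\in\{0,1\}$, of
\begin{align*}
&H_i\land K_j\to\textstyle\bigvee_qT_q,\\
&H_i\land K_j\land T_q\to\Bx_{a_{i+1}b_0b_1}(H_{i+1}\to\neg T_{q'})&&\text{for }(q,q')\notin R_H,\\
&H_i\land K_j\land T_q\to\Bx_{a_0a_1b_{j+1}}(K_{j+1}\to\neg T_{q'})&&\text{for }(q,q')\notin R_V.
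\end{align*}
A \emph{grid} is a family of admissible assignments $s_{kl}\models H_k\land K_l$ $(k,l\in\N)$ with
\[
s_{kl}=_{a_{k+1}b_0b_1}s_{k+1,l},\qquad s_{kl}=_{a_0a_1b_{l+1}}s_{k,l+1}.
\]
If a model of $\Til_Q$ contains a grid, then $Q$ tiles $\N^2$: at $(k,l)$, choose any $q$ with $s_{kl}\models T_q$.

For the converse directions, let $G$ be $\Z$, or $\Z/p\Z$ with $p\ge4$ even, and let $\lambda:G^2\to Q$ be a tiling. Every doubly periodic tiling gives one with finite $G$. Define the \emph{windows}
\[
w(k):=\begin{cases}(k,k+1)&k\text{ even},\\(k+1,k)&k\text{ odd}.\end{cases}
\]
They are pairwise distinct, since $2\neq0$ in $G$. Number the coordinates modulo two. Then coordinate $k$ of $w(k)$ holds $k$, and $w(k)$ agrees with $w(k+1)$ at coordinate $k+1$. We add the elements of $G$ as new objects and interpret
\begin{equation}\label{interp}
H_i,K_i\ \text{ as }\ \{w(k):k\equiv i\bmod2\},\qquad T_q\ \text{ as }\ \{(w(k),w(l)):\lambda(k,l)=q\}.
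\end{equation}
A window in $H_i$ is determined by its coordinate $i$. So the only window in $H_{k+1}$ that agrees with $w(k)$ at coordinate $k+1$ is $w(k+1)$. The same holds for $K$. Consequently $\Til_Q$ holds under \eqref{interp}, whatever the team is.

\subsection{Case I: a forced equality}

Here $u$ and $v$ both have sort $y$, and $y\notin X$. Put $\alpha:=\delta(L)$ and $\chi:=\delta(R)\land\cl_X$. The \emph{fibre} of $s$ is the set of admissible $t$ with $t=_Xs$. In a $\sigma$-model,
\begin{equation}\label{pin}
\text{if $s\models\chi$, then all $\alpha$-assignments in the fibre of $s$ agree on $y$.}
\end{equation}
To see this, fix a realization of $R$ with root $s$. By \eqref{glue}, the $y$-value of each such assignment equals the image of $v$.

Thus $\alpha$ names one value of $y$. We use it to name one value of each $b_i$, and let these two values switch on two opposite dependencies between $a_0$ and $a_1$. Put $\mu_i:=\E_{Xb_i}\alpha$, and let $\Psi$ be the conjunction, over $i,j$, of
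\begin{align}
\alpha&\to D_{Xy}b_i,\label{n1}\\
\mu_i&\to D_{Xb_ia_i}a_{i+1},\label{n2}\\
H_i&\to\E_{Xa_0a_1}\mu_i,\label{n3}\\
H_i\land K_j&\to\E_{Xa_{i+1}b_0b_1}H_{i+1}\land\E_{Xa_0a_1b_{j+1}}K_{j+1}.\label{n4}
\end{align}
Define
\[
\Phi_Q:=\chi\land\Til_Q\land\E_X(H_0\land K_0)\land\Bx_X\Psi.
\]

\subsubsection{From a model to a tiling}

Suppose that $s\models\Phi_Q$ in a $\sigma$-model. We work in the fibre of $s$. By \eqref{pin} and \eqref{n1}, all $\alpha$-assignments agree on $b_i$. Hence so do all $\mu_i$-assignments.

We claim that two $H_i$-assignments agreeing on $a_i$ also agree on $a_{i+1}$. By \eqref{n3}, we can replace them by $\mu_i$-assignments with the same values of $a_0,a_1$. These agree on $X$, $b_i$ and $a_i$, so \eqref{n2} proves the claim.

Choose $s_{00}\models H_0\land K_0$. The second half of \eqref{n4} produces $s_{0,l+1}$ from $s_{0l}$. The first half then produces $s_{k+1,l}$ from $s_{kl}$. These assignments satisfy $H_k\land K_l$ and the first grid condition.

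We prove the second grid condition by induction on $k$. It holds for $k=0$ by construction. If it holds for $k$, then $s_{k+1,l}$ and $s_{k+1,l+1}$ inherit agreement on $a_{k+1}$ and $b_{l+1}$. Both satisfy $H_{k+1}$, so by the claim they agree on the other $a$-variable. Thus we have a grid, and $Q$ tiles $\N^2$.

\subsubsection{From a tiling to a model}

Take a $\sigma$-realization of $\Delta$ in a model $(\mathfrak M,A)$ with variable set $V$. Its assignment $s$ at the root of $R$ satisfies $\chi\land\E_X\alpha$. Let $c$ be the common $y$-value of the $\alpha$-assignments in the fibre of $s$. Since $\cl_X$ holds and $y\notin X$, this fibre also contains some $t^\circ$ with $t^\circ(y)\neq c$.

Add the objects of $G$ and one further object $*$, and use \eqref{interp}. The new team consists of all $(t;\bar a;\bar b)$ such that $t\in A$, the pair $\bar a$ is a window or $(*,*)$, the pair $\bar b$ lies in $(G\cup\{*\})^2$, and:
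\begin{itemize}
\item if $t(y)=c$, then $\bar b=(*,*)$;
\item if $b_i=*$, then $\bar a\in H_i$ or $\bar a=(*,*)$, for $i=0,1$.
\end{itemize}
Each $t\in A$ extends to $(t;*,*;*,*)$. So the projection to $V$ is unchanged, and $\sigma$, $\alpha$ and $\chi$ keep their truth values.

In the fibre of $s$, the first condition gives \eqref{n1}, and shows that $\mu_i$ holds exactly when $b_i=*$. The second condition then gives \eqref{n2}. For \eqref{n3}, given $\bar a\in H_i$, use $(t^\circ;\bar a;\bar b)$ with $b_i=*$ and $b_{i+1}=0$. Finally, all assignments $(t^\circ;w(k);w(l))$ are admissible. They witness \eqref{n4} and $\E_X(H_0\land K_0)$. Hence $\Phi_Q$ holds at $(s;*,*;*,*)$.

\subsection{Case II: a forced product}

Now the constraint itself will supply the grid assignments. Add $D_xa_0\land D_xa_1$ to the label of the root of $L$, and let $\Left$ be the formula $\delta^{\{a_0,a_1\}}$ of the result. Likewise, add $D_yb_0\land D_yb_1$ at a node of $R$ containing $v$, and let $\Right$ be the formula $\delta^{\{b_0,b_1\}}$ of the result. Define $\Phi_Q$ as the conjunction of
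\begin{gather}
\cl_X\land\Til_Q\land\E_X(H_0\land\Left)\land\E_X(K_0\land\Right),\label{p1}\\
\Bx_X\bigl(H_i\to\E_{Xa_{i+1}}(H_{i+1}\land\Left)\bigr)\qquad(i=0,1),\label{p2}\\
\Bx_X\bigl(K_j\to\E_{Xb_{j+1}}(K_{j+1}\land\Right)\bigr)\qquad(j=0,1).\label{p3}
\end{gather}

\subsubsection{From a model to a tiling}

Suppose that $s\models\Phi_Q$ in a $\sigma$-model. Its fibre contains sequences $t_k\models H_k\land\Left$ and $t'_l\models K_l\land\Right$ with
\[
t_k=_{a_{k+1}}t_{k+1},\qquad t'_l=_{b_{l+1}}t'_{l+1}.
\]
Choose a realization of $L$ witnessing $\Left$ at $t_k$, and let $d_k$ be its image of $u$. By the added dependence atoms, every admissible assignment with $x$-value $d_k$ agrees with $t_k$ on $a_0,a_1$.

Similarly, choose a realization of $R$ witnessing $\Right$ at $t'_l$, with image $e_l$ of $v$. All its assignments agree with $t'_l$ on $b_0,b_1$. Hence so does every admissible assignment with $y$-value $e_l$.

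By \eqref{glue}, the values $d_k$ and $e_l$ meet in some assignment $s_{kl}$. This assignment has the $a$-values of $t_k$ and the $b$-values of $t'_l$. So the $s_{kl}$ form a grid, and $Q$ tiles $\N^2$.

\subsubsection{From a tiling to a model}

Take an injective $\sigma$-realization $g$ of $\Delta^G$ in a model $(\mathfrak M,A)$ with variable set $V$. Add the objects of $G$ and use \eqref{interp}. The new team consists of all $(t;\bar a;\bar b)$ such that $t\in A$, both $\bar a$ and $\bar b$ are windows, and for all $k,l\in G$,
\[
t(x)=g(u_k)\ \Longrightarrow\ \bar a=w(k),\qquad t(y)=g(v_l)\ \Longrightarrow\ \bar b=w(l).
\]
The values $g(u_k)$ are pairwise distinct, and so are the values $g(v_l)$. So every $t\in A$ has an extension, and the projection to $V$ is again unchanged.

No node $n$ of $L_k$ contains $u_{k'}$ for $k'\neq k$. By injectivity, $g_n(x)\neq g(u_{k'})$, so $g_n$ has an extension with $\bar a=w(k)$. Choose one for every node of $L_k$, and call the one at the root $t_k$. The first implication makes $D_xa_0\land D_xa_1$ true at $t_k$. Hence these extensions witness $t_k\models H_k\land\Left$. The same argument in $R_l$ gives an assignment $t'_l\models K_l\land\Right$ with $\bar b=w(l)$.

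All $t_k$ and $t'_l$ lie in one fibre, where $\cl_X$ holds. This gives \eqref{p1} at $t_0$. An $H_i$-assignment in this fibre has $\bar a=w(k)$ for some $k\equiv i\bmod2$, and $t_{k+1}$ is the witness required by \eqref{p2}. The argument for \eqref{p3} is the same.

\subsection{Completing the proofs}

We have proved (i) and (ii) of Theorem~\ref{tiling} in both cases. For (iii), take $G$ finite. By Lemma~\ref{finite}, the realization used in the construction can be chosen in a finite model, and we added only finitely many objects.

By (i) and (ii), $\SAT(\sigma)$ is $\Pi^0_1$-hard for wild $\sigma$. It lies in $\Pi^0_1$ because $\sigma$ and $\LFD$ translate into first-order logic. For simple $\sigma$, by (i) and (iii), a decision procedure for finite satisfiability would separate periodically tiling systems from systems with no tiling. Together with Section~2, this proves Theorem~\ref{main}.\qed

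\section{Applying the dichotomy}

To show that a constraint is wild, it suffices to exhibit one small bad diagram with a $\sigma$-realization. For the atoms of \cite{BSO26}, two nodes are enough.

\begin{proof}[Proof of Corollary~\ref{single}]
(i) Conditional dependence. On $V=X\cup\{y\}$, the formula $\kappa$ expresses the simple constraint
\[
\forall\bar\xi\eta\eta'\bigl([Py]_V(\bar\xi,\eta)\land[Py]_V(\bar\xi,\eta')\to\eta=\eta'\bigr).
\]
Join two nodes of colour $\E_VPy$ by an edge labelled $X$. This diagram is bad. Take a team of two assignments that differ only at $y$, with $Py$ true at exactly one. It satisfies the constraint, and sending both nodes to that assignment realizes the diagram.

(ii) Independence. On the same $V$, the formula $\kappa$ expresses the simple constraint
\[
\forall\bar\xi\bar\xi'\eta\eta'\bigl([\top]_V(\bar\xi,\eta')\land[\top]_V(\bar\xi',\eta)\to[\top]_V(\bar\xi,\eta)\bigr).
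\]
Two nodes of colour $\E_V\top$ joined by an edge labelled $\varnothing$ form a bad diagram, since $X\neq\varnothing$. It is realized in the full team $\{0,1\}^V$.

(iii) Identity. Let $\sigma_1$ be the constraint in (i) for $X=\varnothing$. It says that at most one value of $y$ satisfies $P$. Let $\varphi$ not mention $x$. Every model of $\kappa\land D_\varnothing x\land\varphi$ is a $\sigma_1$-model. Conversely, in a $\sigma_1$-model of $\varphi$, give $x$ a constant value, namely the value of $y$ satisfying $P$ if there is one. This produces a model of $\kappa\land D_\varnothing x\land\varphi$ on the same objects.
\end{proof}

\begin{example}[Bounded ranges]
The constraint that $y$ takes at most $r$ values is wild for $r\ge2$. A path of $r+1$ nodes with empty edge labels is bad, and it is realized whenever $y$ takes two values. So declaring a single variable to be Boolean makes $\LFD$ undecidable.
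\end{example}

\begin{example}[A tame constraint]
Let $V=\{x,y\}$, and require that two distinct values of $x$ never meet two common values of $y$. In any diagram, two distinct points of sort $x$ lie on opposite sides of some edge. A point of sort $y$ that shares a node with each of them is contained in both ends of that edge, so there is at most one such point. Hence no diagram is bad, $\sigma^*=\top$, and the constraint validates no new $\LFD$ formula.
\end{example}

\section{Discussion and general directions}

{\bf Why constraints are typed.} The dichotomy fails if equalities between different sorts are allowed. Consider the teams in which $x=y$ holds everywhere. Satisfiability over them is decidable, by replacing $y$ with $x$. They validate $Px\leftrightarrow Py$ for every predicate $P$. No satisfiable $\LFD$ formula $\psi$ has all these consequences: the unravelling of a model of $\psi$ has disjoint ranges for $x$ and $y$, which a fresh predicate can distinguish.

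\smallskip
{\bf Why the test needs simplicity.} Tameness of arbitrary constraints is undecidable. For an $\LFD$ formula $\varphi$, put
\[
\sigma_\varphi:=\forall\eta\eta'\bigl([Py]_{\{y\}}(\eta)\land[Py]_{\{y\}}(\eta')\to\eta=\eta'\bigr)\land[\varphi\land\E_\varnothing Py\land\neg D_\varnothing y]_\varnothing.
\]
If $\sigma_\varphi$ has no model, it is tame. If it has a model, the unravelling has two values of $y$ satisfying $P$, so $\sigma_\varphi$ is wild by Proposition~\ref{unravel}. Now $\varphi\in\SAT(\sigma_1)$ iff $\sigma_\varphi$ has a model or $\varphi\land(\A\neg Py\lor D_\varnothing y)$ is satisfiable. A test for tameness would therefore decide $\SAT(\sigma_1)$.

\smallskip
{\bf The additional variables.} The number four in Theorem~\ref{main} cannot be lowered to one. For $\sigma_1$, one additional variable leaves two in total. The constraint and all input formulas then translate into two-variable logic with counting, which is decidable \cite{GOR97}. We do not know whether two or three additional variables suffice for every wild constraint.

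\smallskip
{\bf Further questions.} We have not treated finite satisfiability under tame constraints, where our proof produces infinite models. Nor have we treated constraints with existential quantifiers beyond those built into the atoms $[\theta]_Z$. A classification of these would be a step towards a dichotomy for new local atoms that may also occur under negation.

\begin{thebibliography}{KMW62}

\bibitem[BV21]{BV21} A.~Baltag and J.~van Benthem. A simple logic of functional dependence. \emph{Journal of Philosophical Logic} 50 (2021), 939--1005.

\bibitem[BSO26]{BSO26} J.~van Benthem, C.~Shi and W.~Ouyang. Connecting extended modal dependence logics. arXiv preprint, November 2026.

\bibitem[Ber66]{Ber66} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the American Mathematical Society} 66, 1966.

\bibitem[BGG97]{BGG97} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

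\bibitem[GOR97]{GOR97} E.~Gr\"adel, M.~Otto and E.~Rosen. Two-variable logic with counting is decidable. \emph{Proceedings of LICS}, 1997.

\bibitem[GP21]{GP21} E.~Gr\"adel and P.~P\"utzst\"uck. Logics of dependence and independence: the local variants. arXiv:2102.10368, 2021.

\bibitem[GK72]{GK72} Y.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal} 13 (1972), 319--321.

\bibitem[HS08]{HS08} E.~Hemaspaandra and H.~Schnoor. On the complexity of elementary modal logics. \emph{Proceedings of STACS}, 2008.

\bibitem[KMW62]{KMW62} A.~Kahr, E.~Moore and H.~Wang. Entscheidungsproblem reduced to the $\forall\exists\forall$ case. \emph{Proceedings of the National Academy of Sciences} 48 (1962), 365--377.

\bibitem[Mic26]{Mic26} J.~Michaliszyn. Decidability of elementary modal logics is undecidable. arXiv:2611.11199, 2026.

\bibitem[MO12]{MO12} J.~Michaliszyn and J.~Otop. Decidable elementary modal logics. \emph{Proceedings of LICS}, 2012.

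\end{thebibliography}
\end{document}
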